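# Learning to Control with Six Frequencies Takes Θ(log\* L) Episodes at Fixed Size and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

When the action variables of a Markov decision process (MDP) are updated at different frequencies, an optimal policy has period $L$, the least common multiple of the update intervals. All $L$ phases share one transition kernel, so every sample can train every phase. We determine how far this sharing can go in tabular problems with normalized returns. With a single frequency, the number of episodes needed is independent of the update interval and the horizon. We show that this fails with six frequencies. There are time-invariant MDPs of one fixed size, with optimal value at least 0.9, on which every learner that obeys the frequencies needs $\Omega(\log^* L)$ episodes even to see a reward. Conversely, for any frequencies and any discount factor, $O(\log^* L)$ episodes suffice, with coefficients polynomial in the numbers of states and actions and in the inverse accuracy. The obstacle lies in exploration: if the frequencies are lifted during training, the dependence on $L$ disappears.

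## 1 Introduction

Many systems are driven by several controllers, each running at its own rate. Lee, Lee and Kim [12] model such a system as a factored-action MDP (FA-MDP) whose $i$-th action variable can change only once every $c^i$ steps. They prove that some optimal policy has period $L=\mathrm{LCM}(c^1,\dots,c^m)$. Their Action-Persistent Actor-Critic (AP-AC) accordingly has $L$ heads, and it trains all of them on every observed transition. They credit this sharing for its advantage over baselines that append the phase to the state.

It is natural to hope that sharing makes $L$ statistically irrelevant, since the number of unknown parameters does not depend on $L$. The analogous hope for the planning horizon is correct: with normalized returns, a time-invariant tabular MDP can be learned in a number of episodes that does not depend on the horizon at all [13, 18, 19]. However, applying these results to the phase-augmented MDP gives only bounds polynomial in $L$. To our knowledge, the true dependence has not been determined.

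In this paper, we show that the worst-case dependence is the iterated logarithm of $L$. We first construct fixed-size FA-MDPs with six frequencies that require $\Omega(\log^*L)$ episodes (Theorem 1). Their kernel and rewards do not vary with time, and the bound holds even for learners that ignore their training performance. We then give an exploration method that matches the bound in $L$ for any number of frequencies (Theorem 2). Finally, we show that polynomially many episodes collected *without* persistence yield near-optimal policies for all frequency vectors at once (Theorem 3).

## 2 Preliminaries

We consider a finite FA-MDP $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with actions $a=(a^1,\dots,a^m)$ and a fixed initial state. Given $c\in\mathbb N^m$, a policy is *$c$-persistent* if $a^i_t=a^i_{t-1}$ whenever $c^i\nmid t$. We write $\Pi_L$ for the finite set of deterministic $c$-persistent policies that depend only on $(t\bmod L,\,a_{t-1},\,s_t)$. This set contains an optimal $c$-persistent policy [12, Corollary 2].

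An *episode* starts at $t=0$ and ends after each step with probability $1-\gamma$. Its expected total reward is the discounted objective $V(\pi)=\mathbb E_\pi\sum_t\gamma^tR(s_t,a_t)$ of [12]. We normalize returns as follows.

**Assumption 1.** *Rewards lie in $[0,1]$, and under every policy the total reward of an episode has second moment at most $2$.*

This covers total reward at most $1$, as in [10], and per-step reward at most $1-\gamma$.

**Definition 1.** (learner) *A learner knows $\mathcal S,\mathcal A,R,\gamma$ and $c$, but not $P$. It plays episodes while obeying $c$, and then outputs a $c$-persistent policy. It observes every state, and it may randomize and adapt to its whole history, including within an episode.*

We write $\log^*L$ for the number of applications of $\log_2$ needed to bring $L$ to at most $1$. All proofs are in the Appendix.

## 3 A Lower Bound with Six Frequencies

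**Theorem 1.** *There is an absolute constant $S_0$ such that, for every sufficiently large $k$, there are $c\in\mathbb N^6$ with $\log^*L\le 2k$ and a family of FA-MDPs with the following properties.*

1. *The members have $S_0$ states and $320$ actions, and differ only in $P$. The only reward is a single payment of $1$ at a goal state.*
2. *In every member, the optimal $c$-persistent value is at least $0.9$.*
3. *For every learner there is a member in which, with probability at least $0.9$, none of the first $\lfloor k/8\rfloor+1$ episodes earns a reward.*

Taking the last episode to be a run of the output policy, we see that $\lfloor k/8\rfloor$ training episodes give expected value at most $0.1$.

The construction hides bits $b_1,\dots,b_k$ at increasingly fine scales of one parameter $\theta$. The agent must commit to $b_\ell$ shortly after time $q_{\ell-1}$, and it is examined at time $q_\ell$. The exam leaks about $e^{O(q_\ell\log k)}$ samples, which is too few to reveal $b_{\ell+1}$ if the $q_\ell$ grow like a tower.

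The difficulty is that the environment has no clock and cannot count to $k$. It notices a tick only if the agent changes an action, and the agent may skip ticks in order to idle until a later, more informative exam. We therefore encode all the exam times in one continued fraction and make the agent repeatedly *prove* that no exam is due.

### 3.1 Exam times and the hidden parameter

Let $e_\ell=k^{150q_\ell}+1$ and define, for $0\le\ell\le k$,

$$q_{-1}=0,\quad q_0=1,\quad q_{\ell+1}=e_\ell q_\ell-q_{\ell-1};\qquad r_{k+1}=0,\quad r_k=1,\quad r_{\ell-1}=e_\ell r_\ell-r_{\ell+1}.\tag{1}$$

Put $N=q_{k+1}$ and $B=r_0$.

The members of the family are indexed by $(b_1,\dots,b_k)\in\{0,1\}^k$. Let $\theta_0=1$, and let $\theta_\ell$ be the least number that is at least $\theta_{\ell-1}$ and satisfies $q_\ell\theta_\ell-b_\ell/2\in\mathbb Z$. The unknown parameter is $\theta=\theta_k$. It satisfies $\theta\le2$ and $0\le\theta-\theta_\ell\le 2/q_{\ell+1}$.

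### 3.2 Building tests from clocks

Let $H=\lceil\exp(N^4)\rceil$. Choose distinct primes $c^1,\dots,c^4\in[H^4,16H^4]$ and set

$$C=c^1c^2c^3c^4,\qquad J=100H^2C,\qquad M=J^3+1,\qquad c^5=M+1,\qquad c^6=M.$$

A *block* consists of $M$ steps, and *time* means $x=t/(JM)$. The variables $a^1,\dots,a^5$ are binary. The variable $a^6$ consists of a bit and one of five test names: `early`, `wait`, `exam`, `set0`, `set1`. The state stores the previous action, so the environment can detect changes.

**Trials.** If $a^6$ changes while no trial is running, a trial of the named test starts. This happens at a step $jM$ with $j\ge1$. The trial opens five *windows*, and window $i$ closes at the next later step at which $a^i$ changes. In each step of window $i$, the agent dies with probability $(c^i)^{-1/2}$. The trial ends when all its windows have closed.

The shortest possible length of window $i$ is its *nominal length*

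$$z_i=c^i-(jM\bmod c^i).$$

For $j\le M$ we have $z_5=j$, so the fifth window measures the starting time $x=j/J$. By the Chinese remainder theorem, every $(z_1,\dots,z_4)\in\prod_{i\le4}\{1,\dots,c^i\}$ occurs once in every $C$ consecutive blocks. The agent thus commits to four integers by choosing when to start. Write $y=(z_1,\dots,z_4,x)$.

**Flags.** A flag with rates $u\in\mathbb R^5_{\ge0}$ is a state bit that starts on. It switches off with probability $1-e^{-u_i}$ in each step of window $i\le4$, and with probability $1-e^{-u_5/J}$ in each step of window $5$. At nominal lengths, two flags and a coin of bias $p$ therefore realize an event of probability

$$p\,e^{-u\cdot y}\qquad\text{or}\qquad p\,e^{-u\cdot y}\,(1-e^{-z_3/N}).\tag{2}$$

**Tests.** A test consists of a *risk* $\rho=\rho_1+\dots+\rho_5$ and a function $g$, where $g$ and every $g\rho_h$ have the form (2). Some terms may be zero. A trial draws $h$ uniformly from $\{0,\dots,5\}$ when it starts. If $h=0$, it *passes* on the event realizing $g$. If $h\ge1$, it *kills* the agent on the event realizing $g\rho_h$. Otherwise it has no effect. At nominal lengths, it passes with probability $g/6$ and kills with probability $g\rho/6$.

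For affine $f$, let $[f]=N^{200f-1}$. This is at most $1/N$ if $f\le0$ and at least $N$ if $f\ge1/100$. The state holds a bit $b$. Put

$$w=Bz_1-N(z_2-1),\qquad w'=Bz_3-N(z_4-1),\qquad \Delta=\theta x-z_1-b/2 .$$

| Test | Risk $\rho$ |
|---|---|
| `early` | $[x-2]$ |
| `wait` | $[-w]+[-w']+[w+w'-N+1]+[x-z_1-z_3-\frac{19}{20}]+[z_1+z_3-x-\frac{19}{20}]$ |
| `set0`, `set1` | $[w-z_3]+[z_3-w]+[z_1+\frac14-x]+[x-z_1-\frac34]+k^{100z_1}(1-e^{-z_3/N})$ |
| `exam` | $k^{16\Delta-4}+k^{-16\Delta-4}$ |

For the first three rows, take $g=\exp(-N^2(1+z_1+\dots+z_4+x))$. For large $k$, the number $N^2$ exceeds every coefficient of the affine exponents in base $e$, so the form (2) holds. For `exam`, take $g=k^{-16(\theta x+z_1+b/2)}$, which gives

$$g\rho=k^{-4-32(z_1+b/2)}+k^{-4-32\theta x}.\tag{3}$$

**Remaining dynamics.** The state also holds an alarm, initially off. In each step a *ring* occurs with probability $100/(JM)$. A ring turns the alarm on, or kills the agent if the alarm is already on. Passing `early`, `wait` or `exam` turns the alarm off. Passing `set0` or `set1` sets $b$, which is initially $0$.

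In each step, a living agent moves to the goal with probability $1/(k^2q_kJM)$. The goal pays $1$ and leads to the absorbing dead state. Finally, $1-\gamma=1/(k^4q_kJM)$.

The state records only the previous action, $b$, the alarm, the test name, $h$, the open windows and two flags. The number of states is therefore independent of $k$, and the kernel does not depend on $t$.

## 4 A Matching Exploration Method

Symbols introduced in Section 3 are reused from here on with new meanings.

We first turn reward into reachability. After each step, the learner privately declares the outcome $\top$ with probability $\varepsilon R(s,a)/2$ and then ignores the rest of the episode. Ordinary termination is the outcome $\bot$. An *edge* is a triple $e=(s,a,o)$ with $o\in\mathcal S\cup\{\top,\bot\}$, and $P(e)$ is the probability of outcome $o$ at $(s,a)$. Let $\mathcal E$ be the set of edges and let $d=|\mathcal S||\mathcal A|$.

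As in AP-AC, data are pooled over all phases. Let $n(e)$ and $n(s,a)$ be the counts so far. For a parameter $\alpha\in(0,1)$, put

$$\vartheta=\frac{\alpha}{4|\mathcal E|},\qquad a_0=\frac{(24|\mathcal E|)^3}{\vartheta^2},\qquad f(n)=\frac{\sqrt{n/a_0}}{\log_2(2n)},\qquad f(0)=0 .$$

An edge is *known* if $f(n(e))\ge1$. At each pair, the model $\hat P$ chooses among the known edges in proportion to their counts. If there are none, it chooses $\bot$.

Imagine that each visit to $(s,a)$ is independently *marked* with probability $\lambda$. Let $\hat F_{sa}(\pi,\lambda)$ be the model's probability that a mark occurs under $\pi$. The sets $\{\lambda\in(0,1]:\hat F_{sa}(\pi,\lambda)\ge\vartheta\}$ are upward closed and hence nested. Let $\pi^{sa}\in\Pi_L$ be a policy whose set is largest.

**Algorithm.** For each of $K$ episodes, form $\hat P$, draw $(s,a)$ uniformly and run $\pi^{sa}$. At the end, select one of the $K$ models uniformly. Output a policy in $\Pi_L$ that maximizes that model's probability of $\top$.

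The analysis uses the fact that a value function takes at most $d$ values at each phase, however large $L$ is.

**Lemma 1.** *Let $(Y_t)$ be a $[0,1]$-valued process adapted to finite $\sigma$-fields $\mathcal F_t$, with $\mathcal F_0$ trivial. Let $\tau$ be a stopping time of finite mean. Suppose that $Y_t\in K_t$ for $t<\tau$, where the sets $K_t\subset[0,1]$ are deterministic, $|K_t|\le d$ and $|\bigcup_tK_t|\le2dL$. Write $\Delta Y_t=Y_{t+1}-Y_t$ and $D=\mathbb E\sum_{t<\tau}|\mathbb E[\Delta Y_t\mid\mathcal F_t]|$. Then every random set $T$ of at most $j\in\{1,2,\dots,\infty\}$ steps before $\tau$ satisfies*

$$\mathbb E\sum_{t\in T}|\Delta Y_t|\le v(j)\,(1+D),\qquad v(j)=\min\Big\{\sqrt j,\ \big(1100\log_2(2j)\big)^{d+1},\ 2dL\Big\}.$$

The middle term means that, for large $n$, an edge observed $n$ times can be trusted for $\exp(n^{\Omega(1/d)})$ traversals. The algorithm then steers toward that many new samples.

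**Theorem 2.** *Under Assumption 1, for every $c$, every $\gamma<1$ and every $\varepsilon\in(0,1)$, the algorithm with $\alpha=\varepsilon^2/16$ and*

$$K=O\big(|\mathcal S|^5|\mathcal A|^3\varepsilon^{-2}\log^*L\big)+\mathrm{poly}(|\mathcal S|,|\mathcal A|,1/\varepsilon)$$

*episodes outputs an $\varepsilon$-optimal $c$-persistent policy with probability at least $5/6$.*

**Corollary 1.** *Fix the state and action sets of Theorem 1. Consider all instances satisfying Assumption 1, with any discount factor and any $c$ of period at most $L$. The minimax number of episodes needed to find a $\frac12$-optimal policy with probability $2/3$ is $\Theta(\log^*L)$ as $L\to\infty$.*

**Remark.** If all variables have the same persistence, each holding interval can be treated as a single step with the same set of edges. The proof of Theorem 2 then applies with $L=1$, so the persistence does not enter the bound.

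The dependence on $L$ also disappears if only the *output* must obey the frequencies.

**Theorem 3.** *Suppose that Assumption 1 holds and that all action variables may change at every step during training. Then $\mathrm{poly}(|\mathcal S|,|\mathcal A|,1/\varepsilon)$ episodes give, with probability at least $2/3$, one model from which an $\varepsilon$-optimal $c$-persistent policy can be computed for every $c$.*

## 5 Related Works

**Action Persistence.** Metelli et al. [14] study a single persistence in batch RL. Lee et al. [12] introduce multiple persistences, prove that their policy iteration converges, and evaluate sample sharing empirically. They give no sample complexity bounds.

**Horizon-Free RL.** Jiang and Agarwal [10] asked whether learning with normalized returns must become harder with the horizon. Wang et al. [17] obtained polylogarithmic dependence, and Li et al. [13] removed the dependence. Zhang et al. [18] did so with polynomial dependence on the size of the MDP, and Zhou et al. [19] obtained asymptotically optimal regret. A recent separation from contextual bandits [8] grows with the number of states. The horizon-dependent lower bound of [9, Theorem 5.3] uses adversarial rewards and exponentially many states. Theorem 1 is unbounded at a fixed size with time-invariant rewards, so horizon-free guarantees do not extend to the model of [12]. Our algorithm follows the explore-or-exploit pattern of [11] and borrows the model restricted to known edges from [18]. Theorem 3 uses the idea of exploring with stationary policies from [13, 18].

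**Finite Memory and Biased Coins.** Testing a coin by racing rare events goes back to Cover [3] and Hellman and Cover [7]. Our two-sided exam is in the spirit of Freivalds' comparison test [4]. Recurrence (1) is a Hirzebruch–Jung continued fraction [5], and Nguyen and Pak [6] encode continued fractions by integer constraints with few variables. The coin theorem [2, 15] bounds the sensitivity of bounded-width branching programs by a power of the logarithm of their length; see also [16]. Lemma 1 is a martingale analogue that allows drift and depends on the number of selected steps rather than the length. The use of distances between values in its proof is related to the weight lemma of [1].

## 6 Discussion and Conclusion

Sharing samples across phases can reduce the dependence on the period to $\log^*L$ episodes, and with six frequencies no method reduces it further. The lower bound needs enormous periods and horizons, so its content is qualitative: no guarantee independent of both exists. The upper bound shows that the unavoidable loss is very small.

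We count episodes rather than transitions. We have not optimized the polynomial factors, and we make no claim about running time. Whether two to five frequencies, or frequencies that divide one another, can force unbounded sample complexity remains open.

## Broader Impact

This work is theoretical. It suggests that, when a system can safely be run at its base rate, doing so may help data collection even if the deployed controllers are slower. We foresee no direct adverse effects.

---

## Appendix A  Proof of Theorem 1

Throughout, $k$ is sufficiently large. By (1),

$$q_\ell k^{150q_\ell}\le q_{\ell+1}\le2q_\ell k^{150q_\ell}.\tag{4}$$

The numbers $p_\ell=400q_\ell\log_2k$ therefore satisfy $p_{\ell+1}\le2^{p_\ell}$. Since $L\le\exp(N^{O(1)})$, we obtain $\log^*L\le k+\log^*k+O(1)\le2k$. Item 1 holds by construction.

**Lemma 2.** *Let $\Lambda=\{(n,w)\in\mathbb Z^2:w\equiv Bn\pmod N\}$ and $v_\ell=(q_\ell,r_\ell)$.*

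1. *Each $v_\ell$ lies in $\Lambda$, and $N/q_{\ell+1}\le r_\ell\le2N/q_{\ell+1}$ for $-1\le\ell\le k$.*
2. *Every point of $\Lambda$ with nonnegative coordinates is a nonnegative integer combination of the $v_\ell$.*
3. *If $(n,w)\in\Lambda$, $w\ge0$ and $1\le n<q_{\ell+1}$, then $w\ge r_\ell$. If also $q_\ell\nmid n$, then $w\ge r_{\ell-1}$.*

*Proof.* The sequence $q_\ell$ strictly increases and $r_\ell$ strictly decreases. Recurrence (1) preserves the determinant $q_{\ell+1}r_\ell-q_\ell r_{\ell+1}$, which equals $N$ at $\ell=k$. Hence $v_{-1}=(0,N)$ and $v_0=(1,B)$, and every two consecutive vectors form a basis of $\Lambda$. The bounds in item 1 follow from $0\le q_\ell r_{\ell+1}\le q_{\ell+1}r_\ell/2$.

The cones spanned by consecutive vectors cover the quadrant from $(0,N)$ to $(N,0)$, which gives item 2. In item 3, only vectors $v_j$ with $j\le\ell$ can occur, and at least one does. If $q_\ell\nmid n$, one with $j<\ell$ occurs. □

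For $\theta'\in\{\theta,\theta_\ell\}$, $1\le\ell\le k$ and $|x-q_\ell|\le1/20$, we have

$$|\theta'x-\theta_\ell q_\ell|\le\tfrac1{10}+2q_\ell/q_{\ell+1}\le\tfrac18.\tag{5}$$

**Lemma 3.** (completeness) *Let $1\le\ell\le k$. In each case below, one witness $(z_1,\dots,z_4)\in\{1,\dots,N\}^4$ gives the stated risk throughout the stated range.*

1. *`early` has $\rho\le1/N$ for $x\le2$.*
2. *`wait` has $\rho\le5/N$ for $|x-n|\le19/20$, where $2\le n<N$ is an integer different from every $q_j$.*
3. *Both `set` tests have $\rho\le k^{-2}$ for $x-q_{\ell-1}\in[\frac14,\frac34]$.*
4. *`exam` has $\rho\le2k^{-2}$ for $|x-q_\ell|\le1/20$, provided $b=b_\ell$.*

*Proof.* Set unused coordinates to $1$. Item 1 is immediate.

For item 2, expand $(n,\,Bn\bmod N)$ by Lemma 2. The vector $(0,N)$ does not occur, and there are at least two summands. Group them into $(z_1,w)+(z_3,w')$ with $z_1,z_3\ge1$. Take $z_2=1+\lfloor Bz_1/N\rfloor$ and $z_4=1+\lfloor Bz_3/N\rfloor$.

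For item 3, take $(z_1,z_3)=v_{\ell-1}$ and $z_2=1+\lfloor Bz_1/N\rfloor$. The four bracketed terms sum to at most $4/N$. The last term is at most $2k^{100q_{\ell-1}}/q_\ell\le2k^{-50}$.

For item 4, take $z_1=q_\ell\theta_\ell-b_\ell/2$. Then $|\Delta|\le1/8$ by (5). □

**Lemma 4.** (soundness) *Let $1\le\ell\le k$ and $I_\ell=[q_\ell-\frac1{25},q_\ell+\frac1{25}]$. For all positive integers $z_1,\dots,z_4$, the following trials have $\rho\ge k^2$:*

1. *`early` or `wait`, with $x\in I_\ell$;*
2. *`exam` with parameter $\theta_\ell$, with $x\in I_\ell$ and $b\ne b_\ell$;*
3. *either `set` test, with $q_{\ell-1}+1\le x\le q_\ell+\frac1{25}$.*

*Proof.* If some bracket has argument at least $1/100$, then $\rho\ge N\ge k^2$. This covers `early`. For `wait` and `set`, suppose that no bracket does.

For `wait`, integrality gives $w,w'\ge0$, $w+w'<N$ and $z_1+z_3=q_\ell$. Hence $w+w'=r_\ell$. But $1\le z_1<q_\ell$, so Lemma 2 gives $w\ge r_{\ell-1}>r_\ell$, a contradiction.

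For `exam`, (5) gives $|\Delta|\ge3/8$, so $\rho\ge k^{6-4}$.

For `set`, we get $(z_1,z_3)\in\Lambda$ and $q<z_1<q_\ell$, where $q=q_{\ell-1}$. Recall that $1-e^{-u}\ge u/2$ on $[0,1]$.

- If $z_1\ge2q$, Lemma 2 gives $z_3/N\ge1/q_\ell$. By (4), the last term of $\rho$ is at least $k^{200q}/(2q_\ell)\ge k^{50q}/(4q)$.
- If $z_1<2q$, then $q\nmid z_1$ and so $z_3/N\ge1/q$. The last term is at least $k^{100q}/(2q)$.

Both quantities are at least $k^2$. □

**Proof of item 2 of Theorem 1.** Let $X=k^3q_k$. We describe a policy that knows the bits and survives until time $X$.

The policy has two kinds of *jobs*. At time $q_{\ell-1}+\frac14$, it must set $b=b_\ell$. At each ring, it must turn the alarm off. For the latter it uses `early` before time $2$, and `exam` within distance $1/20$ of $q_1,\dots,q_k$. At other times it uses `wait`, with $n$ the nearest integer different from every $q_j$. The prescribed witness is constant on intervals of length at least $1/10$.

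While a job is pending, the policy waits for a block that offers the prescribed witness, starts a trial, and closes every window at its nominal length. Each attempt takes at most $3C$ blocks. All coordinates of $y$ are at most $N$, so $g/6\ge1/H$. In expectation, a job thus takes at most $H$ trials and at most $3CH/J\le1/H$ time. The expected number of jobs before time $X$ is at most $100X+k\le N$.

Stop the analysis if two jobs arrive within time $H^{-1/2}$ of each other, or if a job lasts longer than $H^{-1/2}$. A union bound and Markov's inequality show that this has probability $O(N/\sqrt H)$. Until then, no ring finds the alarm on, and every bit is set on time.

The windows kill with probability at most $5N/H^2$ per trial, and hence at most $5N^2/H$ in total. Each trial's probability of killing is $\rho$ times its probability of passing, and each job has at most one pass. In expectation at most $200k$ rings fall within distance $1$ of $q_1,\dots,q_k$. By Lemma 3, trials kill with total probability at most

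$$\frac{500X}{N}+k\cdot k^{-2}+200k\cdot2k^{-2}=O(1/k).$$

Before time $X$, the goal coin succeeds with probability at least $1-e^{-k}$, and the episode terminates with probability at most $1/k$. The value is therefore $1-O(1/k)$. □

**Proof of item 3 of Theorem 1.** Draw the bits uniformly. The probability that the goal coin succeeds before time $q_k+1$ in one of the episodes is $O(1/k)$. It remains to show that, with high probability, no episode is alive at time $q_k+1$. We stop every episode at that time. Let *stage* $0$ be the interval $[0,2)$, and let stage $\ell\ge1$ be $[q_{\ell-1}+1,\,q_\ell+1)$.

*Step 1: an idealized environment.* We make two changes.

- A trial in which some window overruns its nominal length kills the agent when it ends.
- An exam started in stage $\ell$ uses $\theta_\ell$ in place of $\theta$.

In both environments, draw the randomness of a trial when it starts, without revealing it early. This consists of $h$, the coin, and an exponential lifetime for each flag in each window.

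Call a trial *doomed* if these draws would kill at nominal lengths. In the idealized environment, a doomed trial is the last trial of its episode, whatever the agent does. So, conditionally on any past and on the bits,

$$\mathbb E\sum g\rho/6\le1,\tag{6}$$

where the sum runs over the trials started later in the episode. A trial passes with probability at most $g/6$. Hence the probability that some later trial with $\rho\ge k^2$ passes is at most $k^{-2}$.

*Step 2: coupling.* Consider the first window to overrun in an episode, say window $i$. It cannot close for another $c^i$ steps. The agent survives these with probability at most $e^{-\sqrt{c^i}}\le e^{-H^2}$. This bounds the probability that the first change matters.

An exam involves the parameter only through at most one lifetime, whose rate is proportional to the parameter. Exponential laws with rates $u\le u'$ have total variation distance at most $1-u/u'$. An exam in stage $\ell$ can thus be coupled with failure probability at most $2/q_{\ell+1}\le2k^{-150q_\ell}$.

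In stage $\ell$ we have $x\le2q_\ell$, so (3) gives $g\rho\ge k^{-132q_\ell}$. By (6), the expected number of exams in that stage is at most $6k^{132q_\ell}$. Summing over stages and episodes, the two environments produce identical histories except with probability $O(k^{-16})$.

*Step 3: each new stage is fatal with constant probability.* Work in the idealized environment and fix $\ell\ge1$. Consider the first moment, over all episodes, at which the learner enters stage $\ell$ alive. The history so far has used only $b_1,\dots,b_{\ell-1}$. Conditionally on that history, the stored bit differs from $b_\ell$ with probability $1/2$. Suppose that it does.

A trial without overrun ends in the block where it starts. The start of the stage and the endpoints of $I_\ell$ are block boundaries, so a trial that runs across one of them cannot pass. By Lemma 4 and Step 1, with probability at least $1-k^{-2}$, the stored bit stays wrong until the end of $I_\ell$ and the alarm is never turned off during $I_\ell$.

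The number of rings in $I_\ell$ is binomial with mean $8$, and it is at least two with probability above $0.99$. Two such rings kill the agent. Thus, conditionally on the history, the first entrance into stage $\ell$ fails to complete that stage with probability at least $1/4$.

*Step 4: counting.* Let $\xi_\ell=0$ if the first entrance into stage $\ell$ completes it. Let $\xi_\ell=1$ otherwise, including when the stage is never entered. Step 3 gives $\Pr(\xi_\ell=1\mid\xi_1,\dots,\xi_{\ell-1})\ge1/4$.

If one of $\lfloor k/8\rfloor+1$ episodes completes stage $k$, then $\sum_\ell\xi_\ell\le k/8$, because each fatal entrance uses up a different episode. By Hoeffding's inequality and stochastic domination, this has probability at most $e^{-k/32}$.

Altogether, a reward is seen with probability $O(1/k)$ on average over the family. The same bound therefore holds for some member. □

## Appendix B  Proof of Lemma 1

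We first count the large jumps of a martingale.

**Lemma 5.** *Fix $H\ge1$ and let $C_d=(546\log_2(2H))^d$. Let $(M_t)_{t\le n}$ be a martingale on a finite probability space with trivial initial $\sigma$-field, and let $\tau\le n$ be a stopping time. Let $I$ be an interval of length $h\in[1,H]$. Suppose that $M_t\in K_t$ for $t<\tau$, where the sets $K_t\subset I$ are deterministic and $|K_t|\le d$. With $O=\mathrm{dist}(M_\tau,I)$,*

$$\mathbb E\,\#\{t<\tau:|\Delta M_t|\ge1\}\le C_d\,(2h+\mathbb EO).$$

*Proof.* We use induction on $d$ and, for each $d$, on $n$. If $d=0$ or $n=0$, then $\tau=0$. We may therefore assume $\tau\ge1$. Call a step with $|\Delta M_t|\ge1$ a *jump*.

Let $(M',\tau')$ be an independent copy. Put $\sigma=\min(\tau,\tau')$, $Z=M-M'$ and

$$A=h+\mathbb E[O;\ \tau\le\tau'].$$

By symmetry, $\mathbb E|Z_\sigma|\le2A$.

*Jumps from time $\sigma$ on.* These occur only if $\tau'<\tau$, which has probability at most $1/2$. Condition on the history up to time $\tau'\ge1$ and apply the induction on $n$. The expected number of these jumps is at most $C_d(h+\mathbb E[O;\tau'<\tau])$. It remains to bound the expected number of jumps before $\sigma$ by $C_dA$.

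*A local estimate.* Let $\phi_r(y)=y^2/(2r)$ for $|y|\le r$, and $\phi_r(y)=|y|-r/2$ otherwise. Let

$$B_r(y,u)=\phi_r(y+u)-\phi_r(y)-\phi_r'(y)u\ \ge0.$$

Since $\phi_r''=r^{-1}\mathbf 1_{[-r,r]}$, integrating twice gives

$$B_r(y,u)\le2\phi_r(u)\ \text{ for all }y,\qquad B_{4r}(y,u)\ge\phi_r(u)/4\ \text{ for }|y|\le3r.\tag{7}$$

As $Z$ is a martingale, $\mathbb E\sum_{t<\sigma}B_{4r}(Z_t,\Delta Z_t)=\mathbb E\phi_{4r}(Z_\sigma)\le2A$. Given the joint past and $\Delta M_t$, the increment $\Delta M'_t$ has mean zero. Jensen's inequality and (7) then yield

$$\mathbb E\sum_{t<\sigma}\mathbf 1\{|Z_t|\le3r\}\,\phi_r(\Delta M_t)\le8A.\tag{8}$$

The same holds for $M'$. Taking $r=1$ shows that the expected number of jumps with $t<\sigma$ and $|Z_t|<1$ is at most $16A$.

*Pieces.* Scan the times before $\sigma$ in order. At each time $u$ that is not yet covered and has $|Z_u|\ge1$, choose $r\in\{1,2,4,\dots\}$ with $r\le|Z_u|<2r$. Start an *$r$-piece* $[u,v)$, where $v$ is the first later time at which

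$$|M_v-M_u|\ge r/2,\qquad\text{or}\qquad|M'_v-M'_u|\ge r/2,\qquad\text{or}\qquad v=\sigma.$$

Here $r\le h$, and $0<|Z_t|<3r$ throughout the piece.

Telescope $\phi_r(M_t-M_u)$ over each $r$-piece. The linear terms have mean zero, so (7) and (8) give

$$\mathbb E\sum_{r\text{-pieces}}\phi_r(M_v-M_u)\le16A.\tag{9}$$

The same holds for $M'$. Every $r$-piece except possibly the last contributes at least $r/8$ to one of these two sums. Hence $r\,\mathbb E\#\{r\text{-pieces}\}\le r+256A\le257A$.

Now condition on the entire copy, and on the past of $M$ at the start $u$ of an $r$-piece. During the piece, $M_t$ lies in

$$\big(K_t\setminus\{M'_t\}\big)\cap[M_u-r/2,\ M_u+r/2].$$

This set is deterministic under the conditioning. It has at most $d-1$ elements, since $M'_t\in K_t$ for $t<\tau'$. For $t\ge\tau'$ we use the empty set. The distance from $M_v$ to the displayed interval is at most $\phi_r(M_v-M_u)$.

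By the induction on $d$ and (9), the expected number of jumps in all $r$-pieces is at most $C_{d-1}(514A+16A)$. There are at most $\log_2(2H)$ values of $r$. The total before $\sigma$ is thus at most $16A+530\log_2(2H)\,C_{d-1}A\le C_dA$. □

**Proof of Lemma 1.** Write $\mu_t=\mathbb E[\Delta Y_t\mid\mathcal F_t]$. We prove the three bounds in turn.

*First bound.* Telescoping $Y_t^2$ gives

$$\mathbb E\sum_{t<\tau}(\Delta Y_t)^2\le1+2D\le(1+D)^2.\tag{10}$$

The Cauchy–Schwarz inequality gives the bound $\sqrt j\,(1+D)$.

*Second bound.* Truncate $\tau$ at $n$ and fix $p\in(0,1)$. Define a process that follows $Y$, except that in each step, with independent probability $p$, it moves to $Y_t-(1-p)\mu_t/p$ and stops. This process is a martingale, and its expected final distance from $[0,1]$ is at most $D$.

Apply Lemma 5 after scaling by $2^i$. Letting $p\to0$ and then $n\to\infty$ gives

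$$\mathbb E\,\#\{t<\tau:|\Delta Y_t|\ge2^{-i}\}\le\big(546(i+1)\big)^d\,2^i\,(2+D).$$

Let $i_0=\lceil\log_2j\rceil$. The steps of $T$ smaller than $2^{-i_0}$ contribute at most $1$ in total. Grouping the others dyadically gives

$$\mathbb E\sum_{t\in T}|\Delta Y_t|\le1+2i_0\big(546(i_0+1)\big)^d(2+D)\le\big(1100\log_2(2j)\big)^{d+1}(1+D).$$

The case $j=1$ is immediate.

*Third bound.* For $y\in\bigcup_tK_t$, consider

$$|Y_{t+1}-y|-|Y_t-y|-\mathrm{sgn}(Y_t-y)\,\Delta Y_t,\qquad\mathrm{sgn}(0)=0.$$

This quantity is nonnegative, and it equals $|\Delta Y_t|$ when $Y_t=y$. Its expected sum over $t<\tau$ is at most $1+D$. Summing over the at most $2dL$ values of $y$ completes the proof. □

## Appendix C  Proofs of Theorem 2 and Corollary 1

Let $U(\pi)$ be the true probability of $\top$, and let $\zeta=\varepsilon/2$. Then $U(\pi)=\mathbb E[1-\prod_t(1-\zeta R(s_t,a_t))]$. The Bonferroni inequalities and Assumption 1 give

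$$\zeta V(\pi)-\zeta^2\le U(\pi)\le\zeta V(\pi).\tag{11}$$

It therefore suffices to maximize $U$ over $\Pi_L$ to within $\varepsilon^2/4$.

Define the *budget* $\beta(n)=\sup\{j\ge1:v(j)\le f(n)\}$, where $j$ ranges over the integers, and put $\beta(n)=1$ if $f(n)<1$. The budget is nondecreasing, because $f$ increases for $n\ge4$ and is below $1$ before that. Write $\beta_e=\beta(n(e))$, using the counts at the start of the episode. An *overflow* occurs when the episode traverses some edge $e$ for the $\beta_e$-th time. In particular, traversing an unknown edge is an overflow.

Call the counts *accurate* if every known edge $e=(s,a,o)$ satisfies

$$\Big|\frac{n(e)}{n(s,a)}-P(e)\Big|\le\eta_eP(e),\qquad\eta_e=\frac{\vartheta}{4|\mathcal E|\,f(n(e))}.$$

**Lemma 6.** *With probability at least $11/12$, the counts are accurate at all times.*

*Proof.* Draw the outcomes of each pair from an i.i.d. sequence. Fix an edge with $p=P(e)>0$, and let $T_i$ be the position of its $i$-th occurrence. Then $pT_i-i$ is a sum of $i$ independent centered variables of variance at most $1$.

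Let $\kappa=\sqrt{24|\mathcal E|}$. By Kolmogorov's inequality and a union bound, with probability at least $1-2|\mathcal E|/\kappa^2=11/12$,

$$\max_{i\le2^j}|pT_i-i|\le\kappa j2^{j/2}\quad\text{for all edges and all }j\ge1.$$

If $n=n(e)\ge1$, then $T_n\le n(s,a)<T_{n+1}$. Taking $j=\lceil\log_2(n+1)\rceil$ gives

$$|p\,n(s,a)-n|\le3\kappa\sqrt n\log_2(2n)=n\eta_e/2.$$

For a known edge, $\eta_e\le1$ and hence $n\le2p\,n(s,a)$. Dividing by $n(s,a)$ proves the claim. □

An *objective* is either reaching $\top$ or obtaining a mark at a given pair with a given rate. Within a step, the mark comes before the transition. Marks do not affect the episode.

**Lemma 7.** *Suppose that the counts are accurate. Fix $\pi\in\Pi_L$ and an objective, and let $\hat V$ be the model's probability of achieving it. In the true process, let $W$ be the event that it is achieved before any overflow. Then*

$$\Pr(W)-\vartheta/2\le\hat V\le\Pr(W)+\Pr(\text{overflow})+\vartheta/2.$$

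*Proof.* Split each step into a marking half-step and a transition half-step. Along the true trajectory, let $Y$ be the model's success probability from the current position. When an unknown edge is traversed, leave $Y$ unchanged. Stop at the first time $\tau$ at which there is a success, a termination or an overflow. Then

$$\mathbf 1_W\le Y_\tau\le\mathbf 1_W+\mathbf 1_{\text{overflow}}.$$

Before $\tau$, the value of $Y$ is determined by the phase, the half-step and the current pair. Hence Lemma 1 applies.

Marking half-steps have no drift. At a transition from $(s,a)$, let $\Delta(e)$ be the change in $Y$ caused by edge $e$. The model's Bellman equation gives $\sum_{e\text{ known}}n(e)\Delta(e)=0$, where the sum is over edges from $(s,a)$. The true drift therefore satisfies

$$\Big|\sum_{e\text{ known}}\Big(P(e)-\frac{n(e)}{n(s,a)}\Big)\Delta(e)\Big|\le\sum_{e\text{ known}}\eta_eP(e)\,|\Delta(e)|.$$

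Edge $e$ is traversed at most $\beta_e$ times up to $\tau$. Applying Lemma 1 to its traversals gives

$$D\le\sum_{e\text{ known}}\eta_e\,v(\beta_e)(1+D)\le\frac\vartheta4(1+D).$$

Since $\gamma<1$, the drift $D$ is finite. Hence $|\mathbb EY_\tau-\hat V|\le D\le\vartheta/2$. □

If an episode traverses each edge $e$ exactly $n'(e)$ times, define its *progress* as $G=\max_e\min\{1,n'(e)/\beta_e\}$.

**Lemma 8.** *Suppose that the counts are accurate and that some $\pi\in\Pi_L$ overflows with probability above $\alpha$. Then the algorithm's next episode has $\mathbb EG\ge\vartheta/(4d)$.*

*Proof.* Under $\pi$, some edge $e=(s,a,o)$ is the first to overflow with probability at least $4\vartheta$. Mark $(s,a)$ at rate $\lambda=P(e)/\beta_e\in(0,1]$.

Under any policy, let $Z$ count the traversals of $e$ up to and including the first step with a mark or an overflow, or over the whole episode if there is no such step. Each visit to $(s,a)$ in this period gives a traversal with probability $P(e)$ and a mark with probability $\lambda$. Thus

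$$\mathbb EZ=\beta_e\Pr(W).\tag{12}$$

We have $Z=\beta_e$ whenever $e$ overflows first and $W$ fails. Under $\pi$, equation (12) therefore gives $\Pr(W)\ge4\vartheta-\Pr(W)$. Lemma 7 yields $\hat F_{sa}(\pi,\lambda)\ge\vartheta$, and so $\hat F_{sa}(\pi^{sa},\lambda)\ge\vartheta$ by the choice of $\pi^{sa}$.

Applying Lemma 7 to $\pi^{sa}$ now gives $\Pr(W)+\Pr(\text{overflow})\ge\vartheta/2$. The first term is at most $\mathbb EG$ by (12). So is the second, since an overflow forces $G=1$. Hence $\mathbb EG\ge\vartheta/4$ under $\pi^{sa}$, which is selected with probability $1/d$. □

**Lemma 9.** *The total progress of any sequence of episodes is at most*

$$G_{\max}=|\mathcal E|\,\big(4\log^*L+\mathrm{poly}(d,a_0)\big).$$

*Proof.* It suffices to bound the sum of $\min\{1,n'(e)/\beta_e\}$ for one edge. The episodes that start with $n(e)\in[n_1,n_2)$ contribute at most

$$1+(n_2-n_1)/\beta(n_1),\tag{13}$$

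because all but the last of them together add less than $n_2-n_1$ to the count.

Write $u(n)=n^{1/(4d+4)}$. Choose an integer $b=O(d\log(2d)+\log a_0)$ such that, for all $n\ge2^b$,

$$u(n)\ge\max\{256,(4d+4)^2\}\qquad\text{and}\qquad f(n)\ge(2200\,u(n))^{d+1}.$$

Below $2^b$, the first term of $v$ gives $\beta(n)\ge f(n)^2/2$. Applying (13) to $[0,1)$ and to dyadic intervals gives a total of $O(a_0b^3)$.

For $n\ge2^b$, the second term of $v$ gives $\beta(n)\ge n^+:=\lceil2^{u(n)}\rceil$. The interval $[n,n^+)$ thus contributes at most $2$. Moreover, $u(n^+)\ge2^{\sqrt{u(n)}}$, and consequently $u(n^{++})\ge2^{u(n)}$.

After at most $2\log^*L$ such intervals, we have $u(n)\ge L$ and hence $f(n)\ge2dL$. By the third term of $v$, the budget is then infinite, and the edge contributes nothing further. □

**Proof of Theorem 2.** Take $K=\lceil48\,d\,G_{\max}/\vartheta\rceil$. This has the stated order, since $|\mathcal E|=d(|\mathcal S|+2)$.

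Call an episode *bad* if its initial counts are accurate and some policy in $\Pi_L$ overflows with probability above $\alpha$. By Lemmas 8 and 9, the expected number of bad episodes is at most $4dG_{\max}/\vartheta\le K/12$. By Lemma 6, with probability at least $5/6$ the selected model has accurate counts and does not come from a bad episode.

The true probability of an objective lies between $\Pr(W)$ and $\Pr(W)+\Pr(\text{overflow})$. For the selected model, Lemma 7 then gives

$$|\text{model probability}-\text{true probability}|\le2\alpha\quad\text{for all }\pi\in\Pi_L\text{ and all objectives.}\tag{14}$$

The output thus maximizes $U$ over $\Pi_L$ to within $4\alpha=\varepsilon^2/4$, and (11) completes the proof. □

**Proof of Corollary 1.** The upper bound is Theorem 2. For the lower bound, take the largest $k$ with $2k<\log^*L$. The family of Theorem 1 then has period below $L$. After $\lfloor k/8\rfloor$ episodes, the output has expected value at most $0.1$ in some member. By Markov's inequality, its value reaches $0.4$ with probability at most $1/4$. □

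## Appendix D  Proof of Theorem 3

Let $\delta=\varepsilon^2/(32d)$.

*First phase.* Run the algorithm with $c=(1,\dots,1)$ and $\alpha=\delta/4$. The derivation of (14) holds for every $\alpha$. So, with probability at least $5/6$, the selected model gives all mark probabilities of all policies in $\Pi_1$ to within $\delta/2$. Assume this event. For each pair, choose $\tilde\pi^{sa}\in\Pi_1$ whose set $\{\lambda:\hat F_{sa}(\tilde\pi^{sa},\lambda)\ge3\delta/2\}$ is largest.

Let $F^*_{sa}(\lambda)$ be the largest true mark probability over all history-dependent policies. It is attained in $\Pi_1$, is continuous in $\lambda$, and vanishes at $0$. If $F^*_{sa}(1)<2\delta$, call the pair *negligible* and put $\lambda_{sa}=1$. Otherwise choose $\lambda_{sa}$ with $F^*_{sa}(\lambda_{sa})=2\delta$.

For a non-negligible pair, $\tilde\pi^{sa}$ has true mark probability at least $\delta$ at rate $\lambda_{sa}$. Its number $Z$ of visits to $(s,a)$ in one episode therefore satisfies $\mathbb E\min\{1,\lambda_{sa}Z\}\ge\delta$.

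*Second phase.* Run each $\tilde\pi^{sa}$ for $K'$ episodes. Let $\tilde P$ be the empirical kernel of these new samples, with outcome $\bot$ at unvisited pairs. By Chebyshev's inequality, except with probability $4d/(K'\delta)$, every non-negligible pair receives at least $K'\delta/(2\lambda_{sa})$ samples.

The $\chi^2$ divergence of an empirical law of $n$ samples from the true law is a reverse submartingale in $n$, with mean at most $(|\mathcal S|+1)/n$. By Doob's inequality, except with a further probability $1/12$, every non-negligible pair has divergence

$$\chi^2_{sa}\le\frac{24\,d\,(|\mathcal S|+1)\,\lambda_{sa}}{K'\delta}.$$

*Evaluation.* Fix any $c$ and any $\pi\in\Pi_L$. Mark every pair at its own rate $\lambda_{sa}$. A mark occurs with probability at most $2d\delta$. Before the first mark, the expected number of transitions from $(s,a)$ is at most $2\delta/\lambda_{sa}$, and it is zero for negligible pairs.

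Along the true trajectory, let $Y$ be the probability of $\top$ under $\tilde P$ from the current position. Freeze it at the first mark. At a transition from $(s,a)$, the Cauchy–Schwarz inequality bounds the drift by $\big(\chi^2_{sa}\,\mathbb E[(\Delta Y)^2\mid\text{past}]\big)^{1/2}$. A second application, together with (10), gives

$$D\le\sqrt{48\,d^2(|\mathcal S|+1)/K'}\;(1+D).$$

A polynomial $K'$ makes $D\le\varepsilon^2/16$ and $4d/(K'\delta)\le1/12$. The total failure probability is then at most $1/3$. Outside that event, $\tilde P$ evaluates $U(\pi)$ to within $2d\delta+D\le\varepsilon^2/8$, simultaneously for every $c$ and every $\pi\in\Pi_L$. By (11), a maximizer in this model is $\varepsilon$-optimal. □
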